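# RootFlip: Certifying $n/\sqrt k$ Poisoned Examples When the Attacker Cannot Pick Its Victims

Claude

*Autonomous unpublished manuscript*

## Abstract

BagFlip defends an arbitrary learner against trigger-less and backdoor attacks by training it on noisy bags of $k$ out of $n$ examples. For fixed noise and vote margin, its certified radius has order $n/k$, like that of plain bagging. We show that this barrier comes from the attacker's free choice of which examples to poison. For every learner and dataset, all but an exponentially small fraction of the sets of $r$ examples remain harmless until $r$ reaches order $n/\sqrt k$. We determine both the threshold and the exponent, with their leading constants. We also present RootFlip, an asymptotically exact certificate against a fully informed attacker who poisons any $r$ examples within a random $q$-fraction of the data. It coincides with BagFlip's certificate at $q=1$ and is larger by a factor of order $1/q$. Bagging without flips has no such gain.

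## 1 Introduction

A certified defense proves that a prediction survives every permitted change to the training set and, for backdoor attacks, to the test input. BagFlip [1] gives such a proof for any learner. It samples $k$ of the $n$ training examples, randomly flips features of the sample and the test input, and takes a majority vote. For fixed noise and vote margin, it certifies $\Theta(n/k)$ poisoned examples. The guarantee therefore ends once a typical bag contains more than a constant number of them.

Consider a company that deals out its examples at random to outside annotators. A dishonest annotator may know the whole dataset, the learner and the target input, but it can only alter the examples it received. The same restriction holds for an attacker who compromises some sources of i.i.d. data before the data are drawn. Standard attacks such as BadNets [8] also pick their victims at random. Existing certificates treat all these attackers as if they held the worst possible examples.

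This raises three questions. (1) Beyond the certified radius, **how many** sets of examples are dangerous? (2) What is the **exact radius** against an attacker with limited access? (3) Can **flipping** improve on bagging by more than a constant factor?

This paper answers all three for $k=o(n)$, with no change to the BagFlip algorithm and no assumption on the learner or the dataset. Let $p$ be the clean vote, $\chi$ the $\chi^2$-divergence between the noisy copies of a poisoned and a clean example, and $\Phi$ the normal distribution function. For trigger-less attacks, the results are as follows.

1. Between BagFlip's radius and
$$r^*=\Phi^{-1}(p)\,\frac{n}{\sqrt{\chi k}},$$
the largest possible fraction of dangerous $r$-sets is $(r/n)^{(\tau^*+o(1))n/k}$, for an explicit $\tau^*>0$. Above $r^*$, every $r$-set can be dangerous (Theorem 5.4).
2. Against an attacker with access to a random $q$-fraction of the data, one Neyman–Pearson computation gives the threshold, uniformly in $q$ (Theorem 5.2). For small $q$ it lies at $rq=\Phi^{-1}(p)^2\,n/(\chi k)$.
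3. Without flips, every set of $O(n/k)$ examples can be dangerous (Section 7).

The same theorems cover backdoor attacks, with other explicit constants.

The difficulty is that the victim set is not part of the smoothing noise. It is the same in every bag, the attacker sees it before acting, and the poison in one example can signal where the others are. We first show that every adaptive strategy is dominated by one fixed trigger (Section 4). We then reveal the bag one example at a time and control what it discloses about the victims, even after conditioning on the attacker's success (Section 5). A closed-form relaxation gives usable bounds at finite sizes (Section 6). Proofs are in Appendix A.

## 2 Related Work

Model-agnostic certificates have been obtained from bagging [2], partitioning [3], noise [4, 5], and bagging combined with noise [1]. Rose and Oprea [6] extend the last approach to $\ell_p$ perturbations, and Saxena et al. [7] compose training-time and test-time mechanisms through privacy profiles. These certificates take the worst case over victim sets.

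Other work studies attackers who corrupt random positions, beginning with malicious noise [9]. Blanc and Valiant [10] show that subsampling makes adaptive and oblivious attackers equivalent. Their theorem concerns the expected acceptance probability on i.i.d. data and takes $n$ of order $k^4$ times a domain-dependent factor. Our results hold for every dataset whenever $k=o(n)$, and they resolve exponentially small probabilities.

For a modification fixed in advance, a square-root scale is classical. It appears in sparse mixture detection [11], steganography [12], and privacy amplification by subsampling, where the Gaussian limit with parameter $q\sqrt{k\chi}$ is known [13]. In our setting, that calculation bounds only the average vote under a non-adaptive attack.

Our proofs borrow several ideas. Theorem 4.1 is a discrete analogue of Kahane's convexity inequality [14]. Lemma 5.1 builds on the composition of dominating pairs [16] and on the tracking of posterior participation probabilities in [15]. The entropy bound for conditioned product measures is familiar from parallel repetition [17]. Theorem 6.1 starts from the overlap second moment of combinatorial testing [18].

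## 3 Problem Definition

A dataset $D$ has $n$ examples. Each has $d$ *exposed* coordinates with values in $\{0,\dots,K\}$, and possibly further coordinates that are neither attacked nor noised. An attack changes at most $s\ge1$ exposed coordinates of each poisoned example and at most $s_0$ features of the test input $\mathbf x$. Trigger-less attacks have $s_0=0$ and backdoor attacks have $s_0=s$. Exposing the features, the label, or both gives the three perturbation models of [1].

**Smoothing distribution.** BagFlip draws indices $w_1,\dots,w_k$ independently and uniformly from $[n]=\{1,\dots,n\}$. Slot $j$ of the bag holds a noisy copy of example $w_j$. Independently, each exposed coordinate keeps its value with probability $\rho$ and takes each other value with probability $\gamma=(1-\rho)/K$, where $0<\gamma<\rho$. If $s_0>0$, the test input is noised in the same way.

The base learner $A$, which may be randomized, maps the noisy bag and test input to one of two labels. The *vote* $V(D,\mathbf x)$ is the probability that it outputs a designated label $y^*$.

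**Vulnerable sets.** Fix $0<v<p<1$. An *instance* is a triple $(A,D,\mathbf x)$, of any dimension, with $V(D,\mathbf x)\ge p$. A set $S\subseteq[n]$ is *vulnerable* if some attack that poisons only examples in $S$ brings the vote to at most $v$. The attack may depend arbitrarily on $S$ and the instance. Let $\varphi(n,k,r)$ be the largest fraction of $r$-subsets that are vulnerable, over all instances. A worst-case certificate asserts that $\varphi=0$.

**Threat model.** Let $q\in(0,1]$, and let $r$ be an integer with $1\le r\le qn$. A *$(q,r)$-attacker* receives an access set $U$ containing each index independently with probability $q$. It wins if $U$ contains a vulnerable set of size at most $r$. Let $W(n,k,q,r)$ be its largest winning probability over all instances. The case $q=1$ is the threat model of [1].

**Using a certificate.** To protect a clean prediction, take $v=1/2$ and let $p$ be a lower confidence bound on its vote. A defender who holds only possibly poisoned data instead takes $p=1/2$, with $y^*$ the unknown clean prediction. Except with probability $W$, any label observed with vote at least $1-v$ is then the clean one.

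## 4 RootFlip: Hiding the Victims in the Noise

Let $P$ and $Q$ be the laws of noisy copies of $0^s$ and $1^s$, and let $\ell=Q(Z)/P(Z)$ for $Z\sim P$. Then $\mathbb E\ell=1$ and $\Lambda^{-1}\le\ell\le\Lambda$, where $\Lambda=(\rho/\gamma)^s$. Its variance is
$$\chi=\Big(\frac{\rho^2}{\gamma}+\frac{\gamma^2}{\rho}+(K-1)\gamma\Big)^s-1 .$$
Let $\ell_1,\ell_2,\dots$ be independent copies of $\ell$. Define an independent $\ell_0$, with variance $\chi_0$, by using $s_0$ in place of $s$.

For a likelihood ratio $L$, the Neyman–Pearson lemma gives the least possible vote after an attack:
$$\mathrm{lb}(L)=\min_{0\le f\le1,\ \mathbb Ef=p}\mathbb E[fL]=\int_0^pF_L^{-1}(u)\,du=\max_{\lambda\ge0}\big(\lambda p-\mathbb E(\lambda-L)_+\big).\tag{1}$$
Here $F_L^{-1}$ is the quantile function of $L$. For a distribution $\nu$ on subsets of $[n]$, define the following function of the indices and the $\ell_j$:
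$$L_\nu=\mathbb E_{S\sim\nu}\prod_{j:\,w_j\in S}\ell_j .$$

**Theorem 4.1 (One trigger dominates all attacks).** *If $\nu$ is supported on the vulnerable sets of an instance, then $\mathrm{lb}(\ell_0L_\nu)\le v$.*

The theorem removes the dataset, the learner and the attacker's modifications from the problem. To prove that vulnerable sets are rare, it suffices to show that every large family of sets carries a distribution $\nu$ with $\mathrm{lb}(\ell_0L_\nu)>v$.

**Example 4.1.** Let $K=s=1$ and $\rho=0.8$, so that $\chi=2.25$, and poison $5\%$ of the examples. If $\nu$ is a point mass, the likelihood ratio of one slot has variance $0.05\chi$. If $\nu$ is uniform, the variance is $0.05^2\chi$, because a triggered feature could also be a random flip.

## 5 A Precise Approach to Certifying under Limited Access

### 5.1 A Sequential Neyman–Pearson Lemma

Consider two laws for the slots $(w_j,Z_j)_{j\le k}$, both with independent uniform indices. Under $\mathbf P$, every $Z_j$ is drawn from $P$. Under $\mathbf Q$, we first draw $S\sim\nu$, and then draw $Z_j$ from $Q$ if $w_j\in S$ and from $P$ otherwise. Put $\ell_j=Q(Z_j)/P(Z_j)$.

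Let $L_j$ be the likelihood ratio of the first $j$ slots, so $L_k=L_\nu$. Define the posterior vector $m^j$ by $m^j_i=\mathbf Q(i\in S\mid\text{first }j\text{ slots})$. Bayes' rule gives
$$L_{j+1}=L_j\big(1+m^j_{w_{j+1}}(\ell_{j+1}-1)\big).\tag{2}$$

We compare this process with an independent product. For a random variable $\Theta\in[0,1]$ with independent copies $\Theta_j$, let
$$M_\Theta=\prod_{j=1}^k\big(1+\Theta_j(\ell_j-1)\big).$$
Say that $\Theta$ *dominates* $m\in[0,1]^n$ if $\frac1n\sum_ig(m_i)\le\mathbb Eg(\Theta)$ for every nondecreasing convex $g$. All vector norms below are Euclidean.

**Lemma 5.1 (Sequential bound).** *For $0\le j<k$, let $\hat m^j\in[0,1]^n$ be a function of the first $j$ slots that is always dominated by $\Theta$. If $\mathbf Q\big(\sum_{j<k}\|m^j-\hat m^j\|^2>\eta n\big)\le\delta$, then*
$$\mathrm{lb}(\ell_0L_\nu)\ge\mathrm{lb}(\ell_0M_\Theta)-\delta-\sqrt{2\Lambda\chi\eta}.$$

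### 5.2 Computing the Certified Radius of RootFlip

Let $\Theta$ equal $q$ with probability $r/(qn)$ and $0$ otherwise. The RootFlip bound is
$$\mathrm{lb}_{q,r}=\mathrm{lb}(\ell_0M_\Theta).$$
It describes an attacker who fixes a subpopulation of $r/q$ examples and poisons those it can reach. The next theorem shows that no strategy does essentially better.

**Theorem 5.2 (Exact certificate).** *For every $\varepsilon>0$ there is $C=C(\varepsilon,p,v,\rho,K,s)$ such that the following hold for all $n,k,q,r$.*

* ***Soundness:*** *if $\mathrm{lb}_{q,r}\ge v+\varepsilon$, then $W(n,k,q,r)\le Ck/n$.*
* ***Tightness:*** *if $\mathrm{lb}_{q,r}\le v-\varepsilon$, then $W(n,k,q,r)\ge1-Ck/n$.*

At $q=1$, $\mathrm{lb}_{q,r}$ is the bound computed in [1]. For any $q$, $M_\Theta$ is determined by $2s$ multinomial counts, because $\ell$ takes only the values $(\rho/\gamma)^t$ with $|t|\le s$. For fixed $s$, evaluating (1) thus amounts to sorting $O(k^{2s})$ likelihood ratios.

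To describe the limit, let $G$ be standard normal and $\Pi$ be Poisson with mean $\tau$, independent of each other and of the $\ell_j$. Put
$$Y_{\sigma,\tau}=\ell_0\,e^{\sigma G-\sigma^2/2}\prod_{j=1}^{\Pi}\ell_j .$$
The function $\mathrm{lb}(Y_{\sigma,\tau})$ is continuous and decreases strictly to $0$ in each parameter (Lemma A.1).

For the rest of this section, fix $p,v,\rho,K,s,s_0$ and assume $\mathrm{lb}(\ell_0)>v$. This is automatic for trigger-less attacks. For backdoors it says that BagFlip certifies the test input when no example is poisoned. Define $\sigma^*>0$ by $\mathrm{lb}(Y_{\sigma^*,0})=v$. For trigger-less attacks, $\mathrm{lb}(Y_{\sigma,0})=\Phi(\Phi^{-1}(p)-\sigma)$, so
$$\sigma^*=\Phi^{-1}(p)-\Phi^{-1}(v).$$

**Corollary 5.3 (Square-root radius).** *Suppose $k/n\to0$, $q\to0$ and $\chi kqr/n\to\sigma^2<\infty$. Then $W\to0$ if $\sigma<\sigma^*$, and $W\to1$ if $\sigma>\sigma^*$. For $q=r/n$, the threshold is $r=\sigma^*n/\sqrt{\chi k}$.*

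### 5.3 Counting the Vulnerable Sets

We now describe the perturbation space of [1] beyond its certified radius. For $0\le\sigma<\sigma^*$, define $\tau^*(\sigma)>0$ by $\mathrm{lb}(Y_{\sigma,\tau^*(\sigma)})=v$.

**Theorem 5.4 (Number of vulnerable sets).** *Suppose $k\to\infty$, $k/n\to0$ and $\chi kr^2/n^2\to\sigma^2<\infty$.*

1. *If $\limsup kr/n<\tau^*(0)$, then eventually $\varphi=0$.*
2. *If $\sigma<\sigma^*$ and $\liminf kr/n>\tau^*(\sigma)$, then*
$$\varphi(n,k,r)=\Big(\frac rn\Big)^{(\tau^*(\sigma)+o(1))\,n/k}.$$
3. *If $\sigma>\sigma^*$, then eventually $\varphi=1$.*

Part 1 is BagFlip's certificate in asymptotic form. Part 2 is attained by a learner with a core of about $\tau^*(\sigma)n/k$ examples, such that every $r$-set containing the core is vulnerable. The core produces the Poisson factor of $Y_{\sigma,\tau}$, and the other victims produce the Gaussian factor. As $\sigma$ grows from $0$ to $\sigma^*$, the core shrinks from BagFlip's radius to nothing.

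**Remark 5.1.** Suppose the examples are i.i.d., the test input is independent of them, and the attacker controls $r$ positions fixed in advance. The vote ignores the order of the dataset, so by exchangeability these positions act as a uniform $r$-set. Hence $\varphi$ bounds the probability that the clean vote is at least $p$ and the attacker can lower it to $v$.

## 6 A Closed-Form Relaxation

The constant in Theorem 5.2 is large. The following bound gives up the sharp threshold and is fully explicit. Define
$$R=\frac{n}{\chi k}\,\ln\frac{1+(p-v)^2/(p(1-p))}{1+\chi_0}.$$

**Theorem 6.1 (Finite-size certificate).** *Let $U$ be any random access set with $\Pr[I\subseteq U]\le q^{|I|}$ for all $I\subseteq[n]$. If $rq\le e^{-\chi k/n}R$, then for every instance,*
$$\Pr[U\text{ contains a vulnerable set of size at most }r]\le\exp\!\Big(-\big(\sqrt R-\sqrt{rq}\big)^2\Big).$$

This bounds $W$, and it bounds $\varphi$ when $q=r/n$. The proof uses only the divergence bounds $\chi$ and $\chi_0$. It therefore also covers bagging with Gaussian noise of standard deviation $b$ against $\ell_2$ perturbations of size $\Delta$, as in [6], with $\chi=e^{\Delta^2/b^2}-1$.

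## 7 Comparisons

This section considers trigger-less attacks.

**Comparison to BagFlip.** We evaluate the bounds for two parameter settings from [1], with $K=s=1$, $p=0.9$ and $v=1/2$. No models were trained.

| Setting | $n$ | $k$ | $\rho$ | Worst-case radius | $r$ with $\varphi<10^{-3}$ by Theorem 6.1 |
|---|---|---|---|---|---|
| MNIST | 60,000 | 100 | 0.8 | below 660 | 3,390 |
| EMBER | 600,000 | 300 | 0.9 | below 1,800 | 11,000 |

The last column uses $R\approx272.4$ and $R\approx287.3$. For the worst-case column, let the attack turn a feature from $0$ to $1$. Take the learner that changes its answer when more of the sampled victims show $1$ than $0$. The attack raises the probability of this from $0.09$ to $0.51$ in the first row, and from $0.04$ to $0.52$ in the second. **In both settings, excluding 0.1% of the victim sets multiplies the radius by more than five.**

**Comparison to bagging.** Replace flips by erasures that keep each coordinate with probability $\kappa$. Plain bagging is the case $\kappa=1$. Take the all-zero dataset and the learner that outputs $y^*$ unless it sees a $1$. The clean vote is $1$. Writing a single $1$ into each of any $r$ examples gives the vote $(1-\kappa r/n)^k$, so every set with $r\ge n\ln2/(\kappa k)$ is vulnerable for $v=1/2$. **Against random victims, flipping improves the guarantee by a factor of order $\sqrt k$.**

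**Comparison to arbitrary defenses.** Let $p>1/2$ and apply part 3 of Theorem 5.4 with $v=1-p$. For $\sigma>2\Phi^{-1}(p)$, there is an instance in which every $r$-set lets the attacker give the opposite label a vote of at least $p$. **No defense that agrees with all votes of at least $p$ can exceed our radius by more than a factor $2+o(1)$.**

## 8 Conclusion, Limitations, and Future Work

BagFlip has two thresholds. The first vulnerable set can appear at order $n/k$, while vulnerable sets can become common only at order $n/\sqrt k$. We located the second threshold, counted the vulnerable sets between the two, and gave the exact certificate for every access fraction.

The results have three limitations. First, they do not enlarge the radius against an attacker with unrestricted access, since Theorem 5.4 shows that radius to be asymptotically tight. Second, $\chi$ grows exponentially with $s$, so the gain is useful for short triggers or strong noise. Third, insertions and deletions are not covered. It remains open to find the sharp threshold when $k$ is proportional to $n$.

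## A Proofs

### A.1 Basic Facts

Write $L\preceq L'$ if $\mathbb E\psi(L)\le\mathbb E\psi(L')$ for every convex $\psi$. For nonnegative variables of mean one, (1) gives four facts.

* **(F1)** If $L\preceq L'$, then $\mathrm{lb}(L)\ge\mathrm{lb}(L')$.
* **(F2)** $|\mathrm{lb}(L)-\mathrm{lb}(L')|\le\frac12\mathbb E|L-L'|$.
* **(F3)** $\mathrm{lb}$ is continuous under convergence in distribution, since $F_L^{-1}\le1/(1-p)$ on $(0,p]$.
* **(F4)** $\mathrm{lb}(L)\le F_L^{-1}(p)\le(\mathbb E\sqrt L)^2/(1-p)^2$, by Markov's inequality.

For $m\in[0,1]^n$, let $\mu_m$ be the law of one slot with density $1+m_w(\ell-1)$ relative to $\mathbf P$. This density is at least $1/\Lambda$. Bounding relative entropy by $\chi^2$-divergence gives
$$\mathrm{KL}(\mu_m\|\mu_{m'})\le\Lambda\chi\|m-m'\|^2/n.\tag{3}$$

**Lemma A.1 (Limits).**

*(a) The function $\mathrm{lb}(Y_{\sigma,\tau})$ is continuous. It is strictly decreasing in each parameter and tends to $0$ as either tends to infinity.*

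*(b) Consider a sequence in which $\Theta$ is either $1$ or uniformly $o(1)$. Suppose $\Pr[\Theta=1]\to0$, $k\Pr[\Theta=1]\to\tau$ and $\chi k\,\mathbb E[\Theta^2;\Theta<1]\to\sigma^2$. Then $\mathrm{lb}(\ell_0M_\Theta)\to\mathrm{lb}(Y_{\sigma,\tau})$.*

*Proof.* (a) Continuity follows from (F3). The limits follow from (F4) and
$$\mathbb E\sqrt{Y_{\sigma,\tau}}\le\exp\big(-\sigma^2/8-\tau(1-\mathbb E\sqrt\ell)\big).$$
Increasing a parameter multiplies $Y$ by an independent mean-one variable $X$ that takes arbitrarily small and arbitrarily large values. Let $\lambda$ attain the maximum in (1) for $YX$. It is positive because $YX>0$. Given $Y$, the product $YX$ has mass on both sides of $\lambda$, so Jensen's inequality is strict: $\mathbb E(\lambda-YX)_+>\mathbb E(\lambda-Y)_+$. Hence $\mathrm{lb}(YX)<\mathrm{lb}(Y)$.

(b) For real $u$, Taylor expansion and $\mathbb E\ell=1$ give
$$\mathbb E(1+\Theta(\ell-1))^{iu}=1+\Pr[\Theta=1](\mathbb E\ell^{iu}-1)-\Big(\frac{u^2+iu}{2}+o(1)\Big)\chi\,\mathbb E[\Theta^2;\Theta<1].$$
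The $k$th power tends to $\exp\big(\tau(\mathbb E\ell^{iu}-1)-(u^2+iu)\sigma^2/2\big)$. Thus $\ell_0M_\Theta\to Y_{\sigma,\tau}$ in distribution, and (F3) applies. ∎

The next lemma supplies the attacks for the tightness results.

**Lemma A.2 (Realization).** *Let $T\subseteq[n]$, let $\alpha\in[0,1]^n$ be constant on $T$ and on its complement, and let $\Theta=\alpha_w$ for uniform $w$. For $S\subseteq[n]$, let $\bar S$ be its indicator vector averaged within $T$ and within the complement. For every $\zeta>0$, there is an instance in which every $S$ admits an attack with vote at most*
$$\mathrm{lb}(\ell_0M_\Theta)+\zeta+\sqrt{\Lambda\chi k\,\|\bar S-\alpha\|^2/(2n)}.$$

*Proof.* Set the first $s$ exposed coordinates of every example, and the first $s_0$ features of $\mathbf x$, to $0$. The attack changes them to $1$ in $S$ and in $\mathbf x$. Give each example a further block of features, all $1$ for examples in $T$ and all $0$ otherwise. The learner reads this tag by comparing the numbers of ones and zeros in the block. Since $\rho>\gamma$, a long enough block makes the probability of misreading any of the $k$ tags smaller than a prescribed $\zeta'>0$.

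The learner then applies the optimal test $f$ in (1) for $\ell_0M_\Theta$, at level $p+\zeta'$. This test depends only on the tags and the designated coordinates. The clean vote is at least $p$.

Under the attack, the true tags and designated coordinates of the bag are distributed as under $\mu_{\bar S}^{\otimes k}$. By (3) and Pinsker's inequality, the total variation distance to their law under $\mu_\alpha^{\otimes k}$ is at most the displayed square root. Finally, (1) is continuous in the level, so a small enough $\zeta'$ costs at most $\zeta$ in total. ∎

### A.2 Proof of Theorem 4.1

Choose a successful attack for each $S$ in the support of $\nu$. Include the indices $w_j$ in the sampled outcome, and let $L$ be the $\nu$-average of the attacks' likelihood ratios relative to the clean law. Let $f$ be the learner's probability of outputting $y^*$, scaled down so that $\mathbb Ef=p$. Then $\mathrm{lb}(L)\le\mathbb E[fL]\le v$. By (F1), it suffices to prove $L\preceq\ell_0L_\nu$.

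Condition on the indices and call the test input slot $0$. The attack for $S$ has likelihood ratio $\prod_{j=0}^k\ell_{S,j}$, where $\ell_{S,j}$ depends only on the noise in slot $j$. Call $S$ *active* in slot $j$ if $j=0$ or $w_j\in S$. If $S$ is inactive, then $\ell_{S,j}=1$.

If $S$ is active, $\ell_{S,j}$ is a product of at most $s$ independent one-coordinate likelihood ratios, or at most $s_0$ when $j=0$. By the symmetry of the noise, these all have the same law. Multiplying by the missing independent mean-one factors gives the law of $\ell_j$, so $\ell_{S,j}\preceq\ell_j$ by Jensen's inequality.

Now process the slots in turn, replacing all active $\ell_{S,j}$ by one fresh variable $\ell_j$. With the other slots fixed, the current mixture has the form $c+\sum_{S\text{ active}}c_S\ell_{S,j}$ with $c_S\ge0$. Put $c'=\sum c_S$. If $c'=0$, nothing changes. Otherwise, for convex $\psi$,
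$$\mathbb E\psi\Big(c+\sum_Sc_S\ell_{S,j}\Big)\le\sum_S\frac{c_S}{c'}\,\mathbb E\psi(c+c'\ell_{S,j})\le\mathbb E\psi(c+c'\ell_j).$$
After all replacements, the mixture is $\ell_0L_\nu$. ∎

### A.3 Proof of Lemma 5.1

Let $\hat{\mathbf Q}$ draw slot $j+1$ from $\mu_{\hat m^j}$, and let $\hat L_j$ be its likelihood ratios relative to $\mathbf P$.

**Comparison with the product.** For convex $\psi$ and $u>0$, the function $g(m)=\mathbb E\psi(u(1+m(\ell-1)))$ is convex. By Jensen's inequality it is minimized at $m=0$, so it is nondecreasing on $[0,1]$. Domination therefore gives
$$\mathbb E_{\mathbf P}[\psi(\hat L_{j+1})\mid\text{first }j\text{ slots}]\le(\mathcal T\psi)(\hat L_j),\qquad(\mathcal T\psi)(u)=\mathbb E\psi\big(u(1+\Theta(\ell-1))\big).$$
The function $\mathcal T\psi$ is again convex. Iterating yields $\mathbb E\psi(\hat L_k)\le(\mathcal T^k\psi)(1)=\mathbb E\psi(M_\Theta)$. Hence $\ell_0\hat L_k\preceq\ell_0M_\Theta$.

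**Comparison with $\mathbf Q$.** Let $j^*$ be the first $j<k$ with $\sum_{h\le j}\|m^h-\hat m^h\|^2>\eta n$, and let $j^*=k$ if there is none. Let $\mathbf Q'$ use $\hat m^j$ while $j<j^*$ and $m^j$ afterwards.

By (2), (3) and the chain rule, $\mathrm{KL}(\mathbf Q\|\mathbf Q')\le\Lambda\chi\eta$. So $\mathrm{TV}(\mathbf Q,\mathbf Q')\le\xi:=\sqrt{\Lambda\chi\eta/2}$. The laws $\mathbf Q'$ and $\hat{\mathbf Q}$ agree on every history with $j^*=k$, so
$$\mathrm{TV}(\mathbf Q',\hat{\mathbf Q})\le\mathbf Q'(j^*<k)\le\delta+\xi.$$
Thus $\mathrm{TV}(\mathbf Q,\hat{\mathbf Q})\le\delta+2\xi$. Facts (F1) and (F2) finish the proof. ∎

### A.4 Proof of Theorem 5.2 and Corollary 5.3

**Soundness.** We may assume $k\le n$. For $-1<u\le\Lambda-1$, Taylor's theorem gives $\sqrt{1+u}\le1+u/2-u^2/(8\Lambda^{3/2})$. Since $\mathbb E\Theta^2=qr/n$, (F4) yields
$$v\le\mathrm{lb}_{q,r}\le(1-p)^{-2}\exp\Big(-\frac{\chi kqr}{4\Lambda^{3/2}n}\Big).$$
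Hence $kqr/n\le C_1$ for a constant $C_1=C_1(p,v,\rho,K,s)$.

Fix an instance. Let $B$ be the family of winning access sets, and suppose $\beta=\Pr[U\in B]>0$. For each $U\in B$, choose a vulnerable $S_U\subseteq U$ of size at most $r$. Let $\nu$ be the law of $S_U$ given $U\in B$, and generate $S$ in this way under $\mathbf Q$. Put
$$a^j_i=\mathbf Q(i\in U\mid\text{first }j\text{ slots}).$$
We show that $a^j$ stays close to the constant vector $q\mathbf 1$.

Write $\mathbb E_U$ for expectation over an unconditioned access set, and $U_i=\mathbb 1[i\in U]$. For $I\subseteq[n]$, let $g_I(U)=\mathbb 1[U\in B,\ I\subseteq S_U]$. We claim that
$$\sum_{i=1}^n\big(\mathbb E_U[(U_i-q)g_I]\big)^2\le(|I|+1)\,q^{|I|}\,\mathbb E_Ug_I.\tag{4}$$
Let $\mathbb E'$ denote expectation given $I\subseteq U$. Since $g_I$ vanishes outside this event, the $i$th term equals $q^{2|I|}(\mathbb E'[(U_i-q)g_I])^2$. Each term with $i\in I$ is at most $q^{2|I|}\mathbb E'g_I$. The variables $U_i-q$ with $i\notin I$ are orthogonal under $\mathbb E'$ and have norm at most one. By Bessel's inequality, their terms sum to at most $q^{2|I|}\mathbb E'g_I$. As $q^{|I|}\mathbb E'g_I=\mathbb E_Ug_I$, this proves (4).

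For $J\subseteq[j]$, write $w(J)=\{w_h:h\in J\}$. Apply Bayes' rule and expand $\prod_{h\le j}(1+\mathbb 1[w_h\in S_U](\ell_h-1))$ to get
$$\beta L_j\,(a^j_i-q)=\sum_{J\subseteq[j]}\mathbb E_U[(U_i-q)g_{w(J)}]\prod_{h\in J}(\ell_h-1).$$
Under $\mathbf P$ and given the indices, these products are orthogonal with squared norms $\chi^{|J|}$.

Let $U'$ be an independent copy of $U$, and put $X=|S_U\cap U'|$ for $U\in B$. Then $q^{|I|}\mathbb E_Ug_I=\Pr[U\in B,\ I\subseteq S_U\cap U']$. For $I=w(J)$, the average of this quantity over the indices is $\mathbb E[\mathbb 1_B(X/n)^{|J|}]$. Using (4) and $|w(J)|+1\le2^{|J|}$,
$$\beta^2\,\mathbb E_{\mathbf P}\big[L_j^2\|a^j-q\mathbf 1\|^2\big]\le\mathbb E\big[\mathbb 1_B(1+2\chi X/n)^k\big]\le\beta\exp\big(rq(e^{2\chi k/n}-1)\big)\le\beta C_2,$$
where $C_2=\exp(C_1(e^{2\chi}-1))$. The second inequality holds because, given $U$, $X$ is binomial with at most $r$ trials and success probability $q$. Changing measure gives
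$$\mathbb E_{\mathbf Q}\big[L_j\|a^j-q\mathbf 1\|^2\big]\le C_2/\beta.$$

Let $\delta=\varepsilon/4$. The process $1/L_j$ is a mean-one $\mathbf Q$-martingale, so Doob's inequality gives $\mathbf Q(\min_jL_j<\delta)\le\delta$. Together with Markov's inequality, this shows that
$$\sum_{j<k}\|a^j-q\mathbf 1\|^2\le\frac{kC_2}{\beta\delta^2}$$
except with $\mathbf Q$-probability $2\delta$.

Set $\hat m^j_i=\min(m^j_i,q)$. Since $m^j_i\le a^j_i$, we have $\|m^j-\hat m^j\|\le\|a^j-q\mathbf 1\|$. Also $\sum_i\hat m^j_i\le r$, and every convex $g$ satisfies $g(m)\le g(0)+\frac mq(g(q)-g(0))$ on $[0,q]$. So $\Theta$ dominates $\hat m^j$. Theorem 4.1 and Lemma 5.1 give
$$v\ge\mathrm{lb}(\ell_0L_\nu)\ge v+\varepsilon-2\delta-\sqrt{\frac{2\Lambda\chi C_2k}{\beta\delta^2n}}.$$
Therefore $\beta\le128\Lambda\chi C_2\,\varepsilon^{-4}k/n$.

**Tightness.** We may assume $k/n\le\varepsilon/3$. Apply Lemma A.2 with $|T|=\lfloor r/q\rfloor$, $\alpha=q\mathbb 1_T$ and $\zeta=\varepsilon/3$. Its variable $\Theta$ can be coupled with the one defining $\mathrm{lb}_{q,r}$ so that they differ with probability at most $1/n$. By (F2), the two bounds differ by at most $k/n$.

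The attacker takes $S\subseteq U\cap T$ of size $\min(r,|U\cap T|)$. Since $r\ge q|T|$,
$$\mathbb E\|\bar S-\alpha\|^2=\frac{\mathbb E(|S|-q|T|)^2}{|T|}\le\frac{\operatorname{Var}|U\cap T|}{|T|}\le1.$$
The attack can fail only if $\Lambda\chi k\|\bar S-\alpha\|^2/(2n)>\varepsilon^2/9$. By Markov's inequality, this has probability at most $9\Lambda\chi k/(2\varepsilon^2n)$.

**The corollary.** Lemma A.1(b) gives $\mathrm{lb}_{q,r}\to\mathrm{lb}(Y_{\sigma,0})$. Now apply Lemma A.1(a) and the theorem. ∎

### A.5 Proof of Theorem 5.4

Put $q=r/n$. Since $kq^2$ is bounded, $q\to0$ and $\ln(1/q)\ge\frac12\ln k-O(1)$.

**Part 1.** Suppose vulnerable $r$-sets exist along a subsequence, on which we may assume $kr/n\to\tau<\tau^*(0)$. Apply Theorem 4.1 to a point mass. Then $L_\nu$ has the law of $M_\Theta$ with $\Theta\sim\mathrm{Bernoulli}(q)$. Lemma A.1 gives $\mathrm{lb}(Y_{0,\tau})\le v$, a contradiction.

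**Part 3 and the lower bound in part 2.** For part 3, let $\tau=0$. For part 2, take any $\tau$ with $\tau^*(\sigma)<\tau<\liminf kr/n$. In both cases $\mathrm{lb}(Y_{\sigma,\tau})<v$.

Apply Lemma A.2 with $|T|=t=\lceil\tau n/k\rceil$, setting $\alpha=1$ on $T$ and $\alpha=(r-t)/(n-t)$ elsewhere. Since $t\sqrt k/n\to0$, Lemma A.1(b) gives $\mathrm{lb}(\ell_0M_\Theta)\to\mathrm{lb}(Y_{\sigma,\tau})$. Every $r$-set $S\supseteq T$ has $\bar S=\alpha$, so for small $\zeta$ all such sets are eventually vulnerable.

For $t=0$ this proves part 3. Otherwise,
$$\varphi\ge\binom rt\Big/\binom nt\ge(q/e)^t=q^{(\tau+o(1))n/k}.$$
Let $\tau$ decrease to $\tau^*(\sigma)$.

**The upper bound in part 2.** Suppose $\varphi\ge q^{\tau n/k}$ along a subsequence, with $0<\tau<\tau^*(\sigma)$. Choose $\tau'\in(\tau,\tau^*(\sigma))$, and then $\delta\in(0,1/2)$ such that
$$\tau/(1-2\delta)<\tau'\qquad\text{and}\qquad\mathrm{lb}(Y_{\sigma,\tau'})>v+\delta.$$

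Let $B$ be the family of all vulnerable sets of an instance attaining $\varphi$. It is closed under supersets, so its density among sets of a given size is nondecreasing in that size. The distribution $\mathrm{Bin}(n,r/n)$ has median $r$ [19]. Hence $\beta=\Pr[U\in B]\ge\varphi/2$. Let $\nu$ be the law of $U$ given $U\in B$.

*Step 1: the posterior has bounded entropy.* Without the conditioning on $B$, the posterior after $j$ slots would be the product measure $\pi_j$ with marginals
$$b^j_i=\frac{qx_i}{1-q+qx_i},\qquad x_i=\prod_{h\le j:\,w_h=i}\ell_h .$$
Let $\tilde L_j$ be the likelihood ratio of that unconditioned experiment. The actual posterior is $\pi_j(\cdot\mid B)$, and $\pi_j(B)=\beta L_j/\tilde L_j$.

The ratio $\tilde L_j/L_j$ is a mean-one $\mathbf Q$-martingale. So with probability at least $1-\delta$, we have $\pi_j(B)\ge\beta\delta$ for all $j$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Writing $\mathrm{kl}$ for binary relative entropy, on this event we obtain
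$$\sum_i\mathrm{kl}(m^j_i\|b^j_i)\le\ln\frac1{\pi_j(B)}\le\mathcal E:=\tau\frac nk\ln\frac1q+\ln\frac2\delta.\tag{5}$$

*Step 2: $b^j$ stays close to $q\mathbf 1$.* Let $N_i$ count the occurrences of $i$ in the whole bag. The ratio $b^j_i/q$ lies between $1$ and $x_i$. Hence $b^j_i\le q\Lambda^{N_i}$, and for all $j$,
$$\|b^j-q\mathbf 1\|^2\le q^2\sum_i(\Lambda^{2N_i}-1).$$
The right side has mean at most $q^2n(e^{\Lambda^2k/n}-1)=O(q^2k)=O(1)$.

Next let $N=\lceil\delta\ln(1/q)/\ln\Lambda\rceil$. A union bound gives $\Pr[\max_iN_i\ge N]\le k(k/n)^{N-1}$. This tends to zero because $N=\Omega(\ln k)$ and $k/n\to0$. So with probability $1-o(1)$, simultaneously for all $j$,
$$\max_ib^j_i\le q^{1-\delta}\qquad\text{and}\qquad\|b^j-q\mathbf 1\|^2\le\sqrt{n/k}.\tag{6}$$

*Step 3: extracting a core.* Let $\omega=1/\ln^2(1/q)$, which eventually exceeds $q^{1-\delta}$. Call $i$ *heavy* at time $j$ if $m^j_i>\omega$. Assume (5) and (6).

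For heavy $i$, the inequality $\mathrm{kl}(m\|b)\ge m\ln(m/b)-m$ eventually gives
$$\mathrm{kl}(m^j_i\|b^j_i)\ge(1-2\delta)\,m^j_i\ln(1/q).$$
By (5), the heavy coordinates of $m^j$ therefore sum to at most $\tau'n/k$.

For the other coordinates, use $\mathrm{kl}(m\|b)\ge(m-b)^2/(2\max(m,b))$. It gives
$$\sum_{i\text{ not heavy}}(m^j_i-q)^2\le4\omega\mathcal E+2\sqrt{n/k}=o(n/k).\tag{7}$$

*Step 4: conclusion.* Define $\hat m^j_i=m^j_i$ for heavy $i$ and $\hat m^j_i=q$ otherwise. On histories where the heavy coordinates sum to more than $\tau'n/k$, put $\hat m^j=q\mathbf 1$ instead.

In either case $\hat m^j_i=q+(1-q)c_i$, with $c_i\in[0,1]$ and $\sum_ic_i\le\tau'n/k$. By convexity, $\hat m^j$ is dominated by the variable $\Theta$ that equals $1$ with probability $\tau'/k$ and $q$ otherwise. By (7), $\sum_{j<k}\|m^j-\hat m^j\|^2=o(n)$ except with probability $\delta+o(1)$.

Theorem 4.1, Lemma 5.1 and Lemma A.1(b) now give
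$$v\ge\mathrm{lb}(\ell_0L_\nu)\ge\mathrm{lb}(Y_{\sigma,\tau'})-\delta-o(1),$$
which contradicts the choice of $\delta$. ∎

### A.6 Proof of Theorem 6.1

Let $B$ be the family of winning access sets, and suppose $\beta=\Pr[U\in B]>0$. For each $U\in B$, choose a successful attack on a set $S_U\subseteq U$ of size at most $r$. Let $L^U$ be its likelihood ratio, with the indices included in the outcome, and put $L=\mathbb E[L^U\mid U\in B]$.

With $f$ as in Section A.2, $\mathbb Ef=p$ and $\mathbb E[fL]\le v$. The Cauchy–Schwarz inequality gives
$$(p-v)^2\le p(1-p)\,(\mathbb EL^2-1).$$

For two attacks, the product of their likelihood ratios on a noisy copy of example $i$ has mean $1$ unless both modify $i$. In that case the mean is at most $1+\chi$. Put $\theta=\chi k/n$ and $X=|S_U\cap U'|$. Independence of the slots gives
$$\mathbb E[L^UL^{U'}]\le(1+\chi_0)(1+\chi X/n)^k\le(1+\chi_0)e^{\theta X}.$$
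For independent $U$ and $U'$, the last two displays imply $e^{\theta R}\le\mathbb E[e^{\theta X}\mid U,U'\in B]$.

Let $\lambda=\ln(R/(rq))$, so that $\lambda\ge\theta$ by hypothesis. For each fixed $U\in B$,
$$\mathbb E_{U'}e^{\lambda X}=\sum_{I\subseteq S_U}(e^\lambda-1)^{|I|}\Pr[I\subseteq U']\le e^{rq(e^\lambda-1)}=e^{R-rq}.$$
By Jensen's inequality,
$$e^{\lambda R}\le\mathbb E[e^{\lambda X}\mid U,U'\in B]\le\beta^{-2}e^{R-rq}.$$
Therefore
$$2\ln(1/\beta)\ge R\ln\frac R{rq}-R+rq\ge2\big(\sqrt R-\sqrt{rq}\big)^2.$$
For the last step, put $u=\sqrt{R/(rq)}\ge1$. The function $2u^2\ln u-u^2+1-2(u-1)^2$ vanishes at $u=1$ and has derivative $4(u\ln u-u+1)\ge0$. ∎
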